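# A universality theorem for linear fully coupled forward–backward stochastic control systems with terminal state constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fully coupled FBSDEs; State constraints; Feasibility; Abnormal multipliers; Undecidability

**Abstract.** We ask for which horizons the forward state of a fully coupled forward–backward stochastic differential equation (FBSDE) can be steered almost surely into a convex cone from every initial point. The system is linear, has constant coefficients and one Brownian motion, and the control enters the diffusion through an invertible matrix. For a half-space constraint, even under the usual monotonicity condition, the possible sets of horizons are exactly the open subsets of $(0,\infty)$. All of them occur for one pair of equations, of fixed large dimension, as the terminal matrix varies. For rational data the possible sets are exactly the effectively open ones, and feasibility is undecidable. We apply the result to abnormal multipliers and to linear quadratic control.

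## 1. Introduction

Maximum principles under an almost sure terminal constraint were obtained by Ji and Zhou [9] for decoupled forward–backward systems, by Ji and Wei [7] for fully coupled systems, and by Ji and Xu [8] for quadratic generators. These results start from an optimal control, so they presuppose that the constraint can be met.

For equality constraints on linear systems, feasibility belongs to controllability theory. Peng [14] found a Kalman-type rank condition. Further criteria were given by Wang, Yang, Yong and Yu [17], by Bi, Sun and Xiong [1], and recently by Lü and Wang [10]. Exact controllability of FBSDEs was studied by Wang and Yu [18]. For nonlinear controlled backward equations, İşeri and Zhang [6] proved that the attainable initial values form a convex set, and described its evolution when it is smooth. These works do not tell us what replaces the rank condition for an inequality such as $x(T)\ge0$, which is the constraint in both examples of [7].

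We consider the linear time-invariant case of the system in [7]:

$$
\begin{cases}
dx(t)=b(x(t),y(t),z(t),u(t))\,dt+\sigma(x(t),y(t),z(t),u(t))\,dW(t),\\
dy(t)=-\bar g(x(t),y(t),z(t),u(t))\,dt+z(t)\,dW(t),\\
x(0)=a,\qquad y(T)=Hx(T).
\end{cases}\tag{1}
$$

Here $W$ is one-dimensional, $\sigma_u$ is invertible, and $x(T)$ must lie a.s. in a closed convex cone $K$. Let $\mathcal T(K)$ be the set of horizons $T$ at which this can be achieved from every $a$. *What can $\mathcal T(K)$ look like?*

If $K$ is a subspace, a Gramian argument shows that $\mathcal T(K)$ is empty or has a locally finite complement. The same holds if $K$ is a half-space and the forward equation does not involve $(y,z)$. We show that full coupling destroys this rigidity. For a half-space, **the sets $\mathcal T(K)$ are exactly the open subsets of $(0,\infty)$**, even among systems satisfying all the assumptions of [7]. For instance, the exceptional horizons may form a Cantor set of positive measure, or the set of primes.

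The coefficients $b,\sigma,\bar g$ can be fixed once and for all, so that only $H$ varies. Under a containment condition, we can also prescribe the interior of the cone of feasible initial states at all horizons simultaneously. For rational data no algorithm decides feasibility, so no effective rank test exists. The dimensions are large and we do not optimize them. Some size is needed: for a monotone system with scalar forward state and a half-line constraint, $\mathcal T(K)$ is empty or all of $(0,\infty)$.

Two obstacles have to be overcome. Coding an open set takes many independent integer variables, whereas we have one Brownian motion and constant coefficients. In addition, the code must fit into a monotone FBSDE. We deal with the first obstacle by reading a single path on two scales. The levels at which it spends its time supply the integers, and its short, high excursions supply free real parameters. For the second, we make the code invariant under positive scaling, so that it survives strong damping.

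Several ingredients are borrowed. The backward formulation is that of [7,9,14]. The detection of integers by the sine function is due to Richardson [16], and the closure of bilinear outputs under products is classical (see Fliess [5]). The closest undecidability results known to us are deterministic. Ouaknine, Pouly, Sousa-Pinto and Worrell [12] used Hilbert's tenth problem for semigroups generated by several matrix exponentials. Fijalkow et al. [4] treated discrete-time linear systems with nonconvex control sets. Hardness results for convex control sets appear in [3,4]. Our problem is linear and convex, and we determine the whole class of sets of horizons that occur.

Section 2 collects the tools. Section 3 proves the universality theorem and identifies the rigid cases. Section 4 applies the theorem to the multipliers of [7] and to a linear quadratic problem.

## 2. Preliminaries

Let $W$ be a standard real Brownian motion with augmented natural filtration $(\mathcal F_t)_{t\ge0}$. Controls and solutions belong to the space $\mathcal M^2(0,T)$ of progressively measurable square integrable processes. In (1), $x,u\in\mathbb R^n$ and $y,z\in\mathbb R^m$. The maps $b,\sigma,\bar g$ are linear with constant deterministic coefficients, and $H$ is an $m\times n$ matrix. We use two assumptions.

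**(H₁)** The matrix $\sigma_u$ is invertible.

**(H₂)** There are an $m\times n$ matrix $\Gamma$ of full rank and constants $\beta_1,\beta_2,\mu_1\ge0$ such that, with $b,\sigma,\bar g$ evaluated at $(x,y,z,0)$,

$$
-\langle\Gamma x,\bar g\rangle+\langle\Gamma b,y\rangle+\langle\Gamma\sigma,z\rangle\le-\beta_1|\Gamma x|^2-\beta_2\big(|\Gamma^\top y|^2+|\Gamma^\top z|^2\big),
\qquad \langle Hx,\Gamma x\rangle\ge\mu_1|\Gamma x|^2 .
$$

Here $\beta_1+\beta_2>0$ and $\beta_2+\mu_1>0$. Also $\beta_1,\mu_1>0$ if $m>n$, and $\beta_2>0$ if $m<n$.

These are the conditions (H₄) and (H₂) of [7]. The other conditions that [7] imposes on the system hold by linearity.

**Lemma 2.1** (Peng and Wu [15]). *Under (H₂), system (1) has a unique solution for every $T>0$, $a\in\mathbb R^n$ and $u\in\mathcal M^2(0,T)$.*

A *convex cone* is a set closed under addition and under multiplication by positive numbers. Its dual is $K^*=\{h:\langle h,v\rangle\ge0\text{ for all }v\in K\}$. A closed convex cone is *rational* if it is generated by finitely many rational vectors. A subset of a Euclidean space is *effectively open* if it is the union of a recursively enumerable (r.e.) family of open boxes with rational vertices.

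**Lemma 2.2** (Davis–Putnam–Robinson–Matiyasevich, see [11]). *Every r.e. set $\Sigma\subseteq\mathbb Z^p$ has the form $\{i:\Lambda_0(i,i')=0\text{ for some }i'\in\mathbb Z^{p'}\}$, where $\Lambda_0$ is a polynomial with integer coefficients.*

We combine this with the standard construction of a universal open set.

**Lemma 2.3.** *For each $k\ge1$ there are $r\ge1$ and a polynomial $\Lambda$ with integer coefficients such that the sets*

$$
\mathcal U_\theta=\{(T,v)\in\mathbb R^{1+k}:\Lambda(\theta,T,v,l)>0\text{ for some }l\in\mathbb Z^r\},\qquad\theta\in\mathbb R,
$$

*have the following properties.*

1. *Every open subset of $\mathbb R^{1+k}$ equals some $\mathcal U_\theta$. For an effectively open set, a rational $\theta$ can be computed from a program that enumerates its boxes.*
2. *For $(T,v)\in\mathcal U_\theta$, the vector $l$ can be chosen with pairwise distinct entries greater than $1$.*

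**Proof.** Let $Q_1,Q_2,\dots$ be a computable list of the rational open boxes in $\mathbb R^{1+k}$. Let $S_1,S_2,\dots$ be the standard list of the r.e. sets of positive integers. The set

$$
\mathcal U=\bigcup_{i\ge1}\ \bigcup_{0\le j<4^{i-1}}\Big(\frac{j+1/2}{4^{i-1}},\frac{j+1}{4^{i-1}}\Big)\times Q_i\ \ \cup\ \ \bigcup_{e\ge1}\ \bigcup_{i\in S_e}(e,e+1)\times Q_i
$$

is effectively open in $\mathbb R^s$, where $s=k+2$. Its section at $\theta=e+\frac12$ is $\bigcup_{i\in S_e}Q_i$.

For an arbitrary open set $\mathcal O$, take $\theta=\sum_{i\ge1}\epsilon_i4^{-i}$, with $\epsilon_i=2$ if $Q_i\subseteq\mathcal O$ and $\epsilon_i=1$ otherwise. The fractional part of $4^{i-1}\theta$ lies in $[\frac7{12},\frac23]$ in the first case and in $[\frac13,\frac5{12}]$ in the second. So the section at $\theta$ is $\mathcal O$.

Let $\Sigma$ consist of the pairs $(\mathbf i,j)\in\mathbb Z^s\times\mathbb Z$, $j\ge1$, for which the open ball with centre $\mathbf i/j$ and radius $s/j$ lies in one of the boxes defining $\mathcal U$. Then $\Sigma$ is r.e., and the union of these balls is $\mathcal U$. Take $\Lambda_0$ from Lemma 2.2. A point $X=(\theta,T,v)$ belongs to $\mathcal U$ if and only if

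$$
s^2-|jX-\mathbf i|^2-s^2\Lambda_0(\mathbf i,j,i')^2>0
$$

for some integer values of $\mathbf i,j,i'$. This proves the first assertion.

Finally, call these integer variables $l_1,\dots,l_{r-1}$, and substitute $l_j-(j+1)l_r$ for $l_j$, where $l_r$ is a new integer variable. The set defined does not change. Taking $l_r$ large gives the second assertion. □

## 3. The feasibility problem

### 3.1. Problem formulation

Let $K\subseteq\mathbb R^n$ be a nonempty closed convex cone. Denote by $D_T(K)$ the set of $a$ for which (1) has, for some control, a solution with $x(T)\in K$ a.s. Put

$$
\mathcal T(K)=\{T>0:D_T(K)=\mathbb R^n\},\qquad
\mathcal D(K)=\{(T,a):T>0,\ a\in\operatorname{int}D_T(K)\}.
$$

Since $D_T(K)$ is a convex cone, $T\in\mathcal T(K)$ if and only if $(T,0)\in\mathcal D(K)$.

**Problem.** Which sets occur as $\mathcal T(K)$, and which as $\mathcal D(K)$?

We answer the first question completely. We answer the second for sets that satisfy the containment condition (H₃)(ii) below.

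### 3.2. Backward formulation

Assume (H₁). As in [7], put $q=\sigma(x,y,z,u)$, eliminate $u$, and regard $\xi=x(T)\in L^2(\mathcal F_T;K)$ as the control. With $Y=(x,y)$ and $Z=(q,z)$, system (1) becomes

$$
dY=-(\mathbf FY+\mathbf GZ)\,dt+Z\,dW,\qquad Y(T)=(\xi,H\xi),\tag{2}
$$

together with the condition $x(0)=a$. The matrices $\mathbf F,\mathbf G$ are constant, and they are rational if $b,\sigma,\bar g$ are. Equation (2) has a unique solution for each $\xi$, by [13]. Define

$$
d\Phi=\Phi(\mathbf F\,dt+\mathbf G\,dW),\quad\Phi(0)=I,\qquad
R(t)=\begin{pmatrix}I_n&0\end{pmatrix}\Phi(t)\begin{pmatrix}I_n\\H\end{pmatrix}.
$$

By Itô's formula and the moment bounds for $\Phi$, the process $\Phi Y$ is a martingale. Hence

$$
D_T(K)=\{E[R(T)\xi]:\xi\in L^2(\mathcal F_T;K)\}.\tag{3}
$$

Testing with $\xi=v1_A$, for $A\in\mathcal F_T$ and $v$ in a countable dense subset of $K$, gives

$$
h\in D_T(K)^*\iff R(T)^\top h\in K^*\ \text{ a.s.}\tag{4}
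$$

**Proposition 3.1.** *Under (H₁), the sets $\mathcal D(K)$ and $\mathcal T(K)$ are open. They are effectively open if $b,\sigma,\bar g,H$ and $K$ are rational.*

**Proof.** By separation, $a\notin\operatorname{int}D_T(K)$ if and only if some unit vector $h\in D_T(K)^*$ satisfies $\langle h,a\rangle\le0$. Put $\Delta(T,h)=E\operatorname{dist}(R(T)^\top h,K^*)$. By (4),

$$
\mathcal D(K)=\Big\{(T,a):T>0,\ \min_{|h|=1}\big[\Delta(T,h)+\langle h,a\rangle^+\big]>0\Big\}.\tag{5}
$$

The minimum is continuous in $(T,a)$, because $R$ is continuous in $L^2$.

In the rational case, let $v_1,\dots,v_p$ be rational generators of $K$. Formula (5) remains true with $\Delta(T,h)=\sum_iE\langle h,R(T)v_i\rangle^-$. The Euler scheme for $\Phi$ with $j$ steps has $L^2$ error at most $C_Tj^{-1/2}$, where $C_T$ is explicit in the data. It reduces $\Delta$ to finite-dimensional Gaussian integrals of negative parts of polynomials, which can be computed to any accuracy. The standard SDE estimates also give an explicit modulus of continuity for $\Delta$ on bounded sets. Thus the minimum in (5) is a computable function, and the set where it is positive is effectively open.

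Taking $a=0$ gives the assertions about $\mathcal T(K)$. □

For the converse we must construct $R(T)$ with a prescribed support.

### 3.3. An algebra of Brownian functionals

Call a finite-dimensional $\mathbb Q$-vector space $\mathcal V$ of real Itô processes *stable* if every $X\in\mathcal V$ has a rational constant initial value and satisfies $dX=X'dt+X''dW$ with $X',X''\in\mathcal V$. Let $\mathcal A$ be the union of all stable spaces.

**Lemma 3.1.** *The set $\mathcal A$ is a $\mathbb Q$-algebra. It contains $1,t,W,\sin W,\sinh W$ and is closed under $X\mapsto\int_0^\cdot X\,dt$.*

*Given $X_1,\dots,X_p\in\mathcal A$ and $k\ge1$, there are $N$ and rational matrices $F,G\in\mathbb Q^{N\times N}$, $B\in\mathbb Q^{k\times N}$ with the following property. Let*

$$
d\Psi=\Psi(F\,dt+G\,dW),\qquad\Psi(0)=I.
$$

*Then every $k\times k$ matrix process whose entries are real linear combinations of the $X_i$ equals $B\Psi(\cdot)C$ for a constant matrix $C$. The entries of $C$ are fixed rational linear forms in the coefficients of these combinations.*

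**Proof.** A sum of two stable spaces is stable. So is the span of the products of their elements, by Itô's formula, and so is $\mathcal V+\mathbb Q\int_0^\cdot X\,dt$ for $X\in\mathcal V$. The spans of $\{1,t,W\}$, $\{\sin W,\cos W\}$ and $\{\sinh W,\cosh W\}$ are stable.

Let the row vector $\mathbf v$ be a basis of a stable space containing all the $X_i$. Then $d\mathbf v=\mathbf v(F_0\,dt+G_0\,dW)$ with rational $F_0,G_0$. Take $F=I_k\otimes F_0$, $G=I_k\otimes G_0$ and $B=I_k\otimes\mathbf v(0)$. Then $B\Psi(t)=I_k\otimes\mathbf v(t)$. The $(i,j)$ block of $C$ is the coordinate vector, in the basis $\mathbf v$, of the $(i,j)$ entry of the given process. □

Fix $T>0$, $p\ge1$ and a continuous vector-valued function $\varphi$ on $\mathbb R$ of polynomial growth. For a bounded Borel function $w$ on $[0,T]$, put

$$
V(w)=\Big(\int_0^Tt^{j-1}\sinh w(t)\,dt\Big)_{1\le j\le p},\qquad U(w)=\int_0^T\varphi(w(t))\,dt.\tag{6}
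$$

The next lemma shows that, as far as supports are concerned, $V(W)$ is a free parameter.

**Lemma 3.2.** *For every $\zeta\in\mathbb R^p$ and every step function $w$, the point $(\zeta,U(w))$ belongs to the support of the law of $(V(W),U(W))$.*

**Proof.** The functionals are continuous in the uniform norm, and Wiener measure has full support. So the support in question contains $(V(w),U(w))$ for every continuous $w$ with $w(0)=0$. By bounded convergence, the same holds for every step function.

Choose distinct $t_1,\dots,t_p\in(0,T)$ and solve the Vandermonde system

$$
\sum_i\alpha_it_i^{j-1}=\zeta_j-V_j(w),\qquad1\le j\le p.
$$

For large $M$, the intervals $[t_i,t_i+|\alpha_i|/\sinh M)$ are disjoint subsets of $[0,T]$. Let $w_M$ equal $M\operatorname{sgn}\alpha_i$ on the $i$-th interval, and $w$ elsewhere. Then $V(w_M)\to\zeta$ as $M\to\infty$. Also $U(w_M)\to U(w)$, since $\varphi(\pm M)/\sinh M\to0$. The support is closed, so the lemma follows. □

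### 3.4. A functional with prescribed support

Take $\Lambda$ and $r$ from Lemma 2.3. For $\nu\in\mathbb R^r$ put

$$
\Lambda_1(\theta,T,v,\nu)=\sum_{1\le|\alpha|\le\deg\Lambda}\Big(1+\big(\partial_\nu^\alpha\Lambda(\theta,T,v,\nu)\big)^2\Big).
$$

Set $\nu_0=1$. For real numbers $\kappa,\eta$ and a path $w$, define

$$
A_j=\int_0^T\Big(\eta^2-(w(t)-\kappa\nu_j)^2-\sin^2w(t)\Big)\prod_{\substack{0\le i\le r\\ i\ne j}}(w(t)-\kappa\nu_i)^2\,dt,\qquad0\le j\le r.
$$

With one more real variable $\delta$, let $f_1,\dots,f_J$ be the following quantities:

$$
\begin{gathered}
A_0,\dots,A_r,\qquad\kappa-3,\qquad4-\kappa,\qquad\eta,\qquad1-\delta,\\
\nu_j\ \text{ and }\ \delta-3\eta(1+\nu_j)\quad(1\le j\le r),\qquad(\Lambda-\delta\Lambda_1)(\theta,T,v,\nu).
\end{gathered}
$$

We combine the conditions $f_i>0$ by the usual device of slack variables:

$$
\mathcal E=\sum_{i=1}^J(1-s_i^2f_i)^2.
$$

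Collect the variables in $\zeta=(\tau,v,\kappa,\eta,\delta,\nu,s_1,\dots,s_J)\in\mathbb R^p$. The additional scalar $\tau$ will be used for scaling. Expanding the integrands shows that $\mathcal E$ is a polynomial with integer coefficients in $\theta,T,\zeta$ and $U(w)$, where $\varphi(\omega)$ has the components $\omega^i$ and $\omega^i\sin^2\omega$ for $0\le i\le2r+2$.

**Lemma 3.3.** *Let $T>0$. If $\mathcal E<1$, then $(T,v)\in\mathcal U_\theta$. Conversely, if $(T,v)\in\mathcal U_\theta$, then $\mathcal E=0$ for some step function $w$ and some values of $\kappa,\eta,\delta,\nu,s_1,\dots,s_J$.*

**Proof.** Suppose that $\mathcal E<1$. Then every $f_i$ is positive. In particular $0<3\eta<\delta<1$.

Since $A_j>0$, there is $t$ with $|w(t)-\kappa\nu_j|<\eta$ and $|\sin w(t)|<\eta$. The inequality $\operatorname{dist}(\omega,\pi\mathbb Z)\le\frac\pi2|\sin\omega|$ then gives an integer $l_j$ with

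$$
|\kappa\nu_j-\pi l_j|<3\eta .
$$

For $j=0$ this implies $\pi l_0\in(2,5)$. So $l_0=1$ and $|\kappa-\pi|<3\eta$. For $j\ge1$ we obtain

$$
\pi|\nu_j-l_j|\le|\pi-\kappa|\nu_j+|\kappa\nu_j-\pi l_j|<3\eta(1+\nu_j)<\delta .
$$

With $l=(l_1,\dots,l_r)$, Taylor's formula yields

$$
\Lambda(\theta,T,v,l)\ge(\Lambda-\delta\Lambda_1)(\theta,T,v,\nu)>0.
$$

Hence $(T,v)\in\mathcal U_\theta$.

Conversely, choose $l$ as in the second part of Lemma 2.3, and put $\nu=l$ and $\kappa=\pi$. Take first $\delta>0$ and then $\eta>0$ sufficiently small. Divide $[0,T]$ into $r+1$ equal intervals, and let $w$ take the values $\pi\nu_0,\dots,\pi\nu_r$ on them. Then

$$
A_j=\frac{T\eta^2}{r+1}\prod_{i\ne j}\pi^2(\nu_j-\nu_i)^2>0 .
$$

So all the $f_i$ are positive, and we take $s_i=f_i^{-1/2}$. □

For $\mathcal O\subseteq(0,\infty)\times\mathbb R^k$, write $\mathcal O_T=\{v:(T,v)\in\mathcal O\}$. We shall realize the pairs $(K,\mathcal O)$ that satisfy the following condition.

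**(H₃)** $K\subseteq\mathbb R^k$ is a nonempty closed convex cone which is not a linear subspace, and

- (i) $\mathcal O$ is open, and every $\mathcal O_T$ is a convex cone;
- (ii) $K\subseteq\overline{\mathcal O_T}$ for every $T>0$, and $\bigcap_{T>0}\mathcal O_T$ contains an open ball.

Condition (i) is necessary, by Proposition 3.1. If $K$ has interior points, (ii) just says that $\operatorname{int}K\subseteq\mathcal O_T$ for all $T$.

Choose $\theta$ with $\mathcal U_\theta=\mathcal O$. By scaling, choose $a_0\in\mathbb Q^k$ such that the open unit ball about $a_0$ lies in every $\mathcal O_T$. Define

$$
\rho(T)=\tau^2\big(v+(1+|v|^2)\,\mathcal E\,a_0\big),\qquad\text{evaluated at }w=W|_{[0,T]},\ \ \zeta=V(w).\tag{7}
$$

**Lemma 3.4.** *Under (H₃), $\rho(0)=0$, and for every $T>0$ the law of $\rho(T)$ has support $\overline{\mathcal O_T}$. The components of $\rho$ are linear combinations of a finite family in $\mathcal A$ that depends only on $k$. The coefficients are fixed rational polynomials in $(\theta,a_0)$.*

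**Proof.** As processes indexed by $T$, the components of $V(W)$ and $U(W)$ belong to $\mathcal A$ and vanish at $0$. By Lemma 3.1, this proves all the assertions except the one about the support.

Put $\mu=(1+|v|^2)\mathcal E\ge0$. If $\mathcal E<1$, then $v\in\mathcal O_T$ by Lemma 3.3, so $v+\mu a_0\in\mathcal O_T$. If $\mathcal E\ge1$, then $\mu>|v|$, so

$$
v+\mu a_0=\mu(a_0+v/\mu)\in\mathcal O_T .
$$

Thus $\rho(T)$ always belongs to $\mathcal O_T\cup\{0\}\subseteq\overline{\mathcal O_T}$.

Conversely, let $v\in\mathcal O_T$. By Lemma 3.3 there are a step function $w$ and a vector $\zeta$, with this $v$ and with $\tau=1$, for which $\mathcal E=0$. The polynomial in (7) sends $(\zeta,U(w))$ to $v$. By Lemma 3.2 and continuity, $v$ belongs to the support of the law of $\rho(T)$. □

### 3.5. Universality theorem

**Theorem 3.1.** *For every $k\ge1$ there are an integer $N$ and two triples $(b,\sigma,\bar g)$ with rational coefficients that satisfy (H₁) and have the following property. The first has $(n,m)=(k,N)$, the second has $n=m=k+N$, and for every pair $(K,\mathcal O)$ satisfying (H₃):*

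*(a) There is a matrix $H$ for which the first system is uniquely solvable for all $T,a,u$, and*

$$\mathcal D(K)=\mathcal O.$$

*(b) There is a matrix $H$ for which the second system satisfies (H₂) with $\Gamma=I$, and*

$$\mathcal D(K\times\mathbb R^N)=\mathcal O\times\mathbb R^N.$$

*If $K$ is rational and $\mathcal O$ is effectively open, then $H$ can be chosen rational in both cases.*

**Proof.** *Step 1. The matrices.* Since $K$ is not a subspace, there is $v_0\in K$ with $-v_0\notin K$. By separation and scaling we may choose $c\in K^*$ and $v_0$ with $\langle c,v_0\rangle=1$. If $K$ is rational, so is $K^*$, and we choose $c$ rational.

Apply Lemma 3.1 to the finite family in Lemma 3.4. This gives $N,F,G,B$ depending only on $k$. For $\varepsilon>0$ it also gives a matrix $C$, proportional to $\varepsilon$, with

$$
\Pi(t):=\varepsilon\rho(t)c^\top=B\Psi(t)C,\qquad BC=\Pi(0)=0.\tag{8}
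$$

Choose a rational $\varepsilon$ so small that $(1+\|B\|)\|C\|\le\frac12$. In the rational case we take $\theta$ rational, and then $C$ is rational. Put

$$
\bar F=\begin{pmatrix}0&BF\\0&F\end{pmatrix},\qquad
\bar G=\begin{pmatrix}0&BG\\0&G\end{pmatrix},\qquad
L=\begin{pmatrix}0&0\\C&0\end{pmatrix},
$$

and fix an integer $\lambda\ge1+\|\bar F\|+\|\bar G\|^2$. Note that $\lambda$ depends only on $k$, and that $\lambda\ge\|F\|$.

*Step 2. A cone of expectations.* For $T,\alpha,\beta>0$, let

$$
D=\big\{E[\alpha\xi+\beta\rho(T)\langle c,\xi\rangle]:\xi\in L^2(\mathcal F_T;K)\big\}.
$$

We claim that $\operatorname{int}D=\mathcal O_T$. By (H₃) and Lemma 3.4, the integrand lies in the closed convex cone $\overline{\mathcal O_T}$. So $D\subseteq\overline{\mathcal O_T}$.

For $v\in\mathcal O_T$ and $j\ge1$, the event $\Omega_j=\{|\rho(T)-jv|<1\}$ has positive probability. The choice

$$
\xi=\frac{v_0\,1_{\Omega_j}}{j\beta P(\Omega_j)}
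$$

gives a point of $D$ within $(1+\alpha|v_0|/\beta)/j$ of $v$. Hence $\overline D=\overline{\mathcal O_T}$. A convex subset of $\mathbb R^k$ has the same interior as its closure, which proves the claim.

*Step 3. The first system.* Put $F_\lambda=F-\lambda I$, and consider

$$
\begin{cases}
dx=-B(F_\lambda y+Gz)\,dt+(Bz+u)\,dW,& x(0)=a,\\
dy=-(F_\lambda y+Gz)\,dt+z\,dW,& y(T)=Cx(T).
\end{cases}\tag{9}
$$

Condition (H₁) holds. We have $d(x-By)=u\,dW$, and $(x-By)(T)=x(T)=\xi$ because $BC=0$. Moreover $y(0)=e^{-\lambda T}E[\Psi(T)C\xi]$. Therefore

$$
x(0)=E\big[(I+e^{-\lambda T}\Pi(T))\xi\big].\tag{10}
$$

Step 2 gives $\mathcal D(K)=\mathcal O$.

For given $(a,u)$, the solutions of (9) correspond bijectively to the vectors $\xi_0\in\mathbb R^k$ for which $\xi=\xi_0+\int_0^Tu\,dW$ makes the right side of (10) equal to $a$. This is a linear equation for $\xi_0$ with matrix $I+Be^{TF_\lambda}C$. The matrix is invertible, since $\|Be^{TF_\lambda}C\|\le\frac12$. This proves (a).

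*Step 4. The second system.* For $x,y,z,u\in\mathbb R^{k+N}$, put

$$
x_\pm=\tfrac12(x\pm y),\qquad\psi=(\lambda I-\bar F)x_--\bar G(u-z),
$$

and define

$$
b=-x_++\psi,\qquad\sigma=2u-z,\qquad\bar g=x_++\psi,\qquad H=I-2L.\tag{11}
$$

Again (H₁) holds. At $u=0$,

$$
\begin{aligned}
-\langle x,\bar g\rangle+\langle b,y\rangle+\langle\sigma,z\rangle
&=-2|x_+|^2-2\langle x_-,\psi\rangle-|z|^2\\
&\le-2|x_+|^2-2\big(\lambda-\|\bar F\|-\|\bar G\|^2\big)|x_-|^2-\tfrac12|z|^2\\
&\le-|x|^2-|y|^2-\tfrac12|z|^2 .
\end{aligned}
$$

Also $\langle Hx,x\rangle\ge(1-\|C\|)|x|^2\ge\frac12|x|^2$. So (H₂) holds with $\Gamma=I$.

In the variables $x_\pm$, the system reads

$$
\begin{aligned}
dx_+&=-x_+\,dt+u\,dW,&x_+(T)&=(I-L)\xi,\\
dx_-&=-\big[(\bar F-\lambda I)x_-+\bar G(u-z)\big]dt+(u-z)\,dW,\quad&x_-(T)&=L\xi .
\end{aligned}
$$

The solution of $d\bar\Psi=\bar\Psi(\bar F\,dt+\bar G\,dW)$ with $\bar\Psi(0)=I$ is

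$$
\bar\Psi=\begin{pmatrix}I&B(\Psi-I)\\0&\Psi\end{pmatrix}.
$$

Using $x=x_++x_-$ and (8), we get

$$
\begin{aligned}
x(0)&=E\big[\big(e^T(I-L)+e^{-\lambda T}\bar\Psi(T)L\big)\xi\big]\\
&=E\left[\begin{pmatrix}e^TI+e^{-\lambda T}\Pi(T)&0\\ e^{-\lambda T}\Psi(T)C-e^TC&e^TI\end{pmatrix}\xi\right].
\end{aligned}
$$

As $\xi$ ranges over $L^2(\mathcal F_T;K\times\mathbb R^N)$, the first block of $x(0)$ ranges over a set $D$ as in Step 2. The second block can be given any value, without changing the first, by adding a constant to the last $N$ components of $\xi$. Thus $D_T(K\times\mathbb R^N)=D\times\mathbb R^N$, and (b) follows. □

**Corollary 3.1.** *Let $K\subseteq\mathbb R^k$ be a nonempty closed convex cone which is not a subspace. For $O\subseteq(0,\infty)$, the following are equivalent.*

1. *$O$ is open.*
2. *$O=\mathcal T(K)$ for a system (1) that satisfies (H₁) and is uniquely solvable for all $T,a,u$.*
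3. *$O=\mathcal T(K\times\mathbb R^N)$ for some $N$ and a system (1) that satisfies (H₁) and (H₂).*

*If $K$ is rational, the sets obtained in 2 or 3 from rational systems are exactly the effectively open ones.*

**Proof.** Necessity is Proposition 3.1. For sufficiency, take $c$ as in Step 1 and apply Theorem 3.1 to

$$
\mathcal O=(O\times\mathbb R^k)\cup\big((0,\infty)\times\{v:\langle c,v\rangle>0\}\big).\qquad\square
$$

For $k=1$ and $K=[0,\infty)$, the constraint in both systems is the single inequality $x_1(T)\ge0$. The feasible set is the whole space if $T\in O$, and $\{a:a_1\ge0\}$ otherwise.

**Corollary 3.2.** *Take either triple of Theorem 3.1 with $k=1$, the constraint $x_1(T)\ge0$, and $a=(-1,0,\dots,0)$.*

1. *For some rational $H$, the set of integer horizons at which $a$ is feasible is not recursive.*
2. *No algorithm decides, given a rational $H$, whether $a$ is feasible at $T=1$.*

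*In both statements $H$ may be restricted to matrices that give unique solvability for the first triple, or (H₂) for the second.*

**Proof.** For the first statement, take $O=\bigcup_{j\in S}(j-\frac12,j+\frac12)$, where $S$ is an r.e. nonrecursive set of positive integers.

For the second, associate with a Turing machine the set $O=(0,\infty)$ if it halts, and $O=\emptyset$ otherwise. From the machine we can compute a program that enumerates the boxes of the corresponding $\mathcal O$. This gives a rational $\theta$ by Lemma 2.3, and then $C$ and $H$ by (8), with $a_0=c=1$. The point $a$ is feasible at $T=1$ if and only if the machine halts. □

**Remark 3.1.** The dependence on the initial state is equally unrestricted. Let $\mathcal C\subseteq\mathbb R^k$ be any nonempty open convex cone, and let $K$ be the ray through a nonzero point of $\mathcal C$. Theorem 3.1(a) gives a system with $\operatorname{int}D_T(K)=\mathcal C$ for every $T>0$.

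### 3.6. Three rigid cases

The next theorem shows that the half-space case of Corollary 3.1 needs both the inequality and the coupling. It also shows that, under (H₂), the unconstrained forward coordinates cannot all be removed. Its first part is the usual Gramian argument.

**Theorem 3.2.** *Assume (H₁).*

1. *If $K$ is a subspace, then $\mathcal T(K)$ is empty or has a locally finite complement.*
2. *If $K$ is a half-space and $b,\sigma$ do not depend on $(y,z)$, then $\mathcal T(K)=\mathcal T(\partial K)$. So the same alternative holds.*
3. *If $n=1$, $K=[0,\infty)$ and (H₂) holds, then $\mathcal T(K)$ is empty or equal to $(0,\infty)$.*

**Proof.** *Part 1.* Let $P_K$ be the orthogonal projection onto $K$. By (4), $T\in\mathcal T(K)$ if and only if $\det E[R(T)P_KR(T)^\top]\ne0$. This determinant is an entire function of $T$, because $E[\Phi(T)\otimes\Phi(T)]$ is a matrix exponential.

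*Part 2.* Write $K=\{v:\langle c,v\rangle\ge0\}$. Clearly $\mathcal T(\partial K)\subseteq\mathcal T(K)$. In the decoupled case, $R$ itself solves an equation $dR=R(F_1\,dt+G_1\,dW)$ with $R(0)=I$, so it is invertible at all times.

If $T\notin\mathcal T(\partial K)$, then (4) gives $h\ne0$ with $h^\top R(T)\in\mathbb Rc^\top$ a.s. The continuous martingale $h^\top R(t)e^{(T-t)F_1}$ then stays in the line $\mathbb Rc^\top$ and never vanishes. So it remains on the half-line that contains its deterministic initial value. By (4), $h$ or $-h$ belongs to $D_T(K)^*$, and $T\notin\mathcal T(K)$.

*Part 3.* After an orthogonal change of $y$, we may assume that $\Gamma$ is a positive multiple of the first basis vector. By (H₂), the form $-x\bar g_1+y_1b+z_1\sigma$ at $u=0$ is nonpositive. It is affine in $(y_i,z_i)_{i\ge2}$, so it does not depend on these variables. As $x,y_1,z_1$ are arbitrary, $\bar g_1,b,\sigma$ do not depend on them either. The remaining components therefore solve a backward equation with no effect on $(x,y_1,z_1)$, and we may assume $m=1$.

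By (4), $T\notin\mathcal T(K)$ if and only if $R(T)\ge0$ a.s. or $R(T)\le0$ a.s.

*Case 1: $\mathbf G$ is a multiple of the identity.* Then $R(T)$ is a positive random variable times a continuous deterministic function $\chi(T)$ with $\chi(0)=1$. Lemma 2.1 gives $D_T(\mathbb R)=\mathbb R$, so $\chi$ has no zeros, by (3). Hence $R(T)>0$ for all $T$, and $\mathcal T(K)=\emptyset$.

*Case 2: $\mathbf G$ is not a multiple of the identity.* The group $(e^{s\mathbf G})_{s\in\mathbb R}$ has finitely many orbits on the circle of rays in $\mathbb R^2$. They are at most four eigenrays and the arcs between them, or else the whole circle. So the family $\mathfrak F$ of closed convex cones invariant under this group is finite.

For a closed convex cone $\mathcal C$, put

$$
N_t\mathcal C=\{v\in\mathbb R^2:\Phi(t)v\in\mathcal C\text{ a.s.}\}.
$$

This is a closed convex cone. Independence of the increments and Fubini's theorem give $N_{t+s}=N_sN_t$.

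We claim that $N_t\mathcal C\in\mathfrak F$ for $t>0$. Add to $W$ the drift $s/\epsilon$ on $[t-\epsilon,t]$. By the Cameron–Martin theorem [2], this preserves almost sure statements. After rescaling that interval to unit length, the equation for $\Phi$ has drift matrix $\epsilon\mathbf F+s\mathbf G$ and diffusion matrix $\sqrt\epsilon\,\mathbf G$. So the shifted value of $\Phi(t)$ converges in probability to $\Phi(t)e^{s\mathbf G}$ as $\epsilon\to0$. Since $\mathcal C$ is closed, the claim follows.

Let $\mathcal C,\mathcal C'\in\mathfrak F$ and $v\in\mathcal C'\setminus\mathcal C$. Since $\Phi(t)v\to v$ as $t\to0$, we have $N_t\mathcal C\ne\mathcal C'$ for all small $t$. By finiteness, there is $t_0>0$ such that $N_t\mathcal C\subseteq\mathcal C$ for all $t\le t_0$ and all $\mathcal C\in\mathfrak F$.

Now let $\mathcal H=\{v:v_1\ge0\}$. The map $t\mapsto N_t\mathcal H$ is nonincreasing on $(0,\infty)$ and takes finitely many values. So it equals one cone $\mathcal C$ on some interval $(0,2t_1]$. Then $N_s\mathcal C=\mathcal C$ for $s\le t_1$, and hence $N_T\mathcal H=\mathcal C$ for all $T>0$.

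Finally, $T\notin\mathcal T(K)$ if and only if $(1,H)^\top\in\mathcal C\cup(-\mathcal C)$. This condition does not involve $T$. □

## 4. Applications

### 4.1. Abnormal multipliers in the maximum principle

The maximum principle [7, Theorem 3.3] provides a nonzero pair of multipliers $(h_0,h_1)$. It says nothing about the cost when $h_0=0$. In that case, for system (1), the adjoint process of [7] is $\Phi(\cdot)^\top(h_1,0)$, and the principle reads

$$
\langle R(T)^\top h_1,v-\xi^*\rangle\ge0\quad\text{a.s., for all }v\in K.\tag{12}
$$

We call a vector $h_1\ne0$ satisfying (12) an *abnormal multiplier* for $\xi^*$.

**Proposition 4.1.** *Assume (H₁), let $K$ be a closed convex cone, and let $\xi^*$ be a feasible terminal state for the initial state $a$. Then $\xi^*$ has an abnormal multiplier if and only if $(T,a)\notin\mathcal D(K)$.*

*Among systems satisfying (H₁) and (H₂), with a half-space constraint and $a=0$, the possible sets of horizons with an abnormal multiplier are exactly the relatively closed subsets of $(0,\infty)$.*

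**Proof.** Since $K$ is a cone, (12) says that $R(T)^\top h_1\in K^*$ and $\langle R(T)^\top h_1,\xi^*\rangle=0$ a.s. Under the first condition, the scalar product is nonnegative and has expectation $\langle h_1,a\rangle$. So, by (4), condition (12) is equivalent to

$$
h_1\in D_T(K)^*,\qquad\langle h_1,a\rangle=0 .
$$

Such an $h_1\ne0$ exists exactly when $a\notin\operatorname{int}D_T(K)$. For $a=0$ this means $T\notin\mathcal T(K)$, and Corollary 3.1 applies. □

### 4.2. Stochastic LQ control with a terminal state constraint

Consider system (9) with $k=1$, constructed for an open set $O$ as in Corollary 3.1. The forward state, the control and the noise are all scalar. We study the problem

$$
\text{minimize }\ \tfrac12E|x(T)|^2\qquad\text{subject to }\ x(0)=-1,\quad x(T)\ge0\ \text{ a.s.}\tag{13}
$$

**Proposition 4.2.** *Problem (13) has an optimal control if and only if $T\in O$. In that case the optimal terminal state and the optimal value are*

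$$
\xi^*=\frac{R(T)^-}{E|R(T)^-|^2},\qquad J^*(T)=\frac1{2E|R(T)^-|^2}.
$$

*For the rational system in the first part of Corollary 3.2, no computable function $f:\mathbb N\to\mathbb N$ satisfies $J^*(T)\le f(T)$ at all integers $T\in O$.*

**Proof.** The problem is feasible exactly when $T\in O$. By (3), this is equivalent to $E|R(T)^-|^2>0$. Every feasible $\xi$ satisfies

$$
1=-E[R(T)\xi]\le E[R(T)^-\xi]\le\|R(T)^-\|_{L^2}\|\xi\|_{L^2},
$$

with equality throughout exactly for $\xi=\xi^*$. This gives the two formulas.

Suppose that a computable bound $f\ge1$ existed. At every integer $T\ge1$, the number $E|R(T)^-|^2$ would be either zero or at least $1/(2f(T))$. As in the proof of Proposition 3.1, this number can be computed to any accuracy. We could then decide whether $T\in O$, contrary to Corollary 3.2. □
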